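\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sat}{sat}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{Finding a Stationary Point of AC OPF is PLS-complete, Even with Perturbed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence guarantees for AC optimal power flow (OPF) promise a stationary point, which is widely regarded as the tractable substitute for a global optimum. We prove that finding an $\epsilon$-stationary point from a given feasible point, with $\epsilon$ written in binary, is complete for the local search class PLS. Hardness holds on networks of bounded degree with one dispatchable source of real power, nearly nominal voltages, and small angle differences. It survives an arbitrary perturbation of every load, admittance, limit, and cost coefficient by a constant that does not depend on the size of the network. It is also hard to come within a constant distance of a stationary point. Hence no local OPF solver reaches high accuracy in smoothed polynomial time, unless all of PLS can be solved in randomized polynomial time. Without any complexity assumption, we show that the two-level ADMM of Sun and Sun can need exponentially many iterations to approach a stationary point.
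\end{abstract}

\begin{IEEEkeywords}
Optimal power flow, stationary points, polynomial local search, smoothed analysis, alternating direction method of multipliers.
\end{IEEEkeywords}

\section{Introduction}
The AC optimal power flow (OPF) problem is solved in practice by local methods. Since even its feasibility is NP-hard to decide \cite{lehmann,bienstock}, general guarantees for these methods concern stationary points, and the cleanest ones assume that a feasible operating point is known. A representative result is due to Sun and Sun \cite{sunsun}. From a feasible start, their two-level alternating direction method of multipliers (ADMM) reaches an $\epsilon$-stationary point in $\OO(1/\epsilon^4)$ iterations, provided that each region can find a stationary point of its own OPF subproblem from a warm start. Behind such results lies a common premise: once feasibility and global optimality are set aside, the remaining problem is easy, at least for data that are not finely tuned.

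In this paper, we show that this premise is false unless every problem in the class PLS (polynomial local search) is easy.

\subsection{Literature Review}
AC feasibility is NP-hard on trees \cite{lehmann} and strongly NP-hard in general \cite{bienstock}. These results say nothing about a solver that is handed a feasible point and may return any stationary point. On the algorithmic side, ADMM variants have global bounds that are polynomial in $1/\epsilon$ \cite{sunsun,dualdescent}, and Newton-type methods converge quadratically near a regular solution \cite{aladin}. Hauswirth et al.\ \cite{hauswirth} proved that the linear independence constraint qualification holds for almost every load profile, provided the operating limits satisfy it on their own. Together these facts suggest that, for noisy data, a first-order phase followed by a Newton phase should run in time polynomial in the network size and $\log(1/\epsilon)$. A statement of this type is called a smoothed polynomial bound \cite{spielman}.

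The closest complexity results concern other problems. Fearnley et al.\ showed that finding a KKT point over a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{fghs}, even for a quadratic objective \cite{fghsqp}. For objectives specified by general programs, PLS-completeness is known for unconstrained stationary points \cite{hz} and for second-order stationary points over polytopes \cite{kpp}. Finding a true local minimizer of a quadratic program is NP-hard \cite{az}. These are worst-case results for exactly specified data, and noise can remove hardness of this kind. For example, local Max-Cut is PLS-complete on graphs of degree five but has smoothed polynomial complexity on them \cite{et}. We know of no earlier hardness result for stationary points of AC OPF from a feasible start, with or without noise.

Our construction borrows several ideas. Repeated angle doubling underlies Nesterov's Chebyshev--Rosenbrock function, on which descent methods are exponentially slow \cite{jarre}. Two alternating registers and error-correcting gates are used to simulate machines by differential equations \cite{branicky,graca}. A step counter is attached to a search problem in \cite{hy}, and circuits that tolerate a constant error in each gate are central to \cite{rubinstein}. In our setting there are no dynamics to select a trajectory, so stationarity has to be excluded at \emph{every} feasible point that does not encode a solution.

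\subsection{Contribution}
We establish three results.
\begin{enumerate}
\item Finding an $\epsilon$-stationary point of AC OPF from a feasible point is PLS-complete. Thus the dependence on $1/\epsilon$ in bounds such as that of \cite{sunsun} cannot be replaced by a running time polynomial in the input size and $\log(1/\epsilon)$, unless PLS is solvable in polynomial time.
\item The hard instances fill boxes of \emph{constant} radius in the space of all data. The solver may even choose the perturbation, violate the constraints by a constant, and miss the stationary point by a constant.
\item Methods that take short steps through nearly feasible points need exponentially many steps on some networks. This includes the two-level ADMM with a large initial penalty.
\end{enumerate}

\subsection{Notation and Organization}
We write $\jj=\sqrt{-1}$, and $v^*$ is the conjugate of $v$. Complex variables are identified with pairs of real ones. The symbol $\|\cdot\|$ is the Euclidean norm. \emph{Distance} always refers to $\|\cdot\|_\infty$. A dot marks the component of a direction, which we call the \emph{rate} of that variable.

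Section~\ref{sec:bg} defines the problems. Section~\ref{sec:con} describes the construction, Section~\ref{sec:main} states the main results, and Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:bg}
\subsection{AC OPF Formulation}
Let $(\mathcal N,\mathcal E)$ be a network with $N$ buses. Bus $i$ has voltage $v_i$, load $s_i^d$, shunt admittance $y_i$, and a cost $f_i$ of degree at most two. Line $(i,k)$ has admittance $y_{ik}$, and the power entering it at $i$ is $s_{ik}=y_{ik}^*v_i(v_i-v_k)^*$. With $x=(p^g,q^g,v)$, the model of \cite{sunsun} reads
\begin{subequations}\label{opf}
\begin{align}
\min_x~& c(x)=\textstyle\sum_i f_i(p_i^g)\\
\text{s.t.}~& p_i^g+\jj q_i^g-s_i^d=y_i^*|v_i|^2+\textstyle\sum_{k:(i,k)\in\mathcal E}s_{ik},\\
& |s_{ik}|^2\le \overline s_{ik}^2,\qquad \underline v_i^2\le |v_i|^2\le\overline v_i^2,\\
& \underline p_i\le p_i^g\le\overline p_i,\qquad \underline q_i\le q_i^g\le \overline q_i,
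\end{align}
\end{subequations}
for all buses and both ends of all lines. A \emph{$\sigma$-perturbation} of an instance has the same graph, differs by at most $\sigma$ in each real number of the data, and has no lower limit above the corresponding upper limit.

Write the constraints as $g_j(x)=0$ or $g_j(x)\le0$. Each one belongs to the bus $i$ displayed in \eqref{opf}. A point is \emph{$\sigma$-feasible} if it violates no constraint by more than $\sigma$. An inequality is \emph{$\sigma$-active} if $g_j(x)\ge-\sigma$. A multiplier vector $\mu$ is \emph{$\sigma$-admissible} if it is nonnegative on the inequalities and zero on those that are not $\sigma$-active. Let $\mathcal L_i$ be $f_i(p_i^g)$ plus the sum of $\mu_jg_j$ over the constraints of bus $i$.

\begin{definition}\label{def:stat}
A $\sigma$-feasible point $x$ is \emph{$(\sigma,\epsilon)$-stationary} if there are a $\sigma$-admissible $\mu$ and points $x^{(i)}$, $i\in\mathcal N$, within distance $\sigma$ of $x$ such that
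\begin{equation}\label{resid}
\Big\|\sum_{i\in\mathcal N}\nabla\mathcal L_i(x^{(i)})\Big\|\le\epsilon .
\end{equation}
It is \emph{$\epsilon$-stationary} if this holds with $\sigma=\epsilon$ and all $x^{(i)}=x$.
\end{definition}

The second notion is the usual approximate KKT condition. The first is weaker, so hardness for it is a stronger statement. It lets each bus work with its own copy of the variables, as in a distributed algorithm. Neither notion bounds the multipliers.

We use the following fact \cite{ahm}. If $x$ is a local minimizer of a program with $C^1$ functions, then there are points converging to $x$ and multipliers, $0$-admissible at $x$, along which the gradient of the Lagrangian tends to zero. No constraint qualification is required. Thus all local minimizers of \eqref{opf}, as well as all KKT points, are $(\sigma,\epsilon)$-stationary for all $\sigma,\epsilon>0$.

\subsection{Polynomial Local Search}
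A problem in PLS \cite{jpy} has candidates of polynomial length, and polynomial-time procedures that produce one candidate, evaluate a potential, and find a better neighbor if there is one. The task is to find a candidate with no better neighbor. No polynomial-time algorithm for a PLS-complete problem is known or expected.

An instance of the problem \textsc{Iter} is a Boolean circuit computing a map $S$ from $\{0,\dots,2^m-1\}$ to itself with $S(0)>0$. Call a node $\ell$ \emph{live} if $S(\ell)>\ell$. A \emph{solution} is a live node $\ell$ such that $S(\ell)$ is not live. \textsc{Iter} is PLS-complete \cite{morioka,fghs}. (The version in \cite{fghs} asks for $S(\ell)<\ell$ or $S(S(\ell))=S(\ell)>\ell$. If $\ell$ is a solution in our sense, then $\ell$ or $S(\ell)$ solves that version.)

\section{A Clocked Program and Its Realization as a Power Network}\label{sec:con}
We build a mechanism in which lowering the cost turns a clock, and the clock drives two registers that apply $S$ to each other in turn. A stationary point is a position in which the mechanism jams. We arrange that it can jam only at a solution.

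\subsection{Programs with Inexact Gates}
A \emph{program} is an acyclic circuit of real signals. Some signals are inputs, and one input is called $t$. Every other signal $u_o$ is the output of a gate $u_o=F_o(u_{\mathrm{in}})$, where $F_o$ is smooth and $u_{\mathrm{in}}$ lists the signals read by that gate. Some gates are \emph{limit gates} and carry the constraint $u_o\le0$. The aim is to increase $t$.

\begin{definition}\label{def:state}
A \emph{$\gamma$-state} is a vector $u$ with $|u_o-F_o(u_{\mathrm{in}})|\le\gamma$ at all gates and $u_o\le\gamma$ at all limit gates. A limit gate is \emph{tight} if $u_o\ge-\gamma$. A \emph{$\gamma$-linearization} at $u$ is a family of vectors $J_o$ with $\|J_o-\nabla F_o(u_{\mathrm{in}})\|_1\le\gamma$. An \emph{advance} is a vector $\dot u$ with $\dot t=1$, with $\dot u_o=\langle J_o,\dot u_{\mathrm{in}}\rangle$ at all gates, and with $\dot u_o\le0$ at all tight gates.
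\end{definition}

\subsection{A Clocked Program for \textsc{Iter}}\label{sec:prog}
Fix a smooth nondecreasing $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, with $\psi'\ge2$ wherever $\frac1{10}\le\psi\le\frac9{10}$. The inputs of the program are $t$ and two registers $a_0,a_1\in\R^m$. A register is \emph{clean} if none of its entries lies in $(\frac14,\frac34)$. A clean register \emph{holds} the node obtained by rounding its entries to bits. Put $n=m+2$. The program has five parts.

\subsubsection{Clock}
The clock consists of the complex signals
\begin{equation}\label{clock}
\zeta_0=e^{2\pi\jj t},\qquad \zeta_{k+1}=(\zeta_k/|\zeta_k|)^2,\quad 0\le k<n .
\end{equation}
Every gate that uses the argument of some $\zeta_k$ is modified on $|\zeta_k|<\frac12$ to make it smooth. Without errors, $\zeta_n=e^{2\pi\jj T}$, where $T=2^nt$ is the \emph{clock reading}. For $e\in\{0,1\}$ write
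\begin{equation}\label{phase}
T=K_e+e/2+\phi_e,\qquad K_e\in\Z,\quad \phi_e\in[0,1).
\end{equation}
Register $e$ is in \emph{window} $\lfloor12\phi_e\rfloor$. The two windows always differ by six.

\subsubsection{Switches}
Register $e$ has switches $W_e$ (write), $H_e$ (hold), and $V_e$ (verify). They are the functions of $\phi_e$, and hence of $\zeta_n$, in Table~\ref{tab}. In window $l$, the symbols $\uparrow$ and $\downarrow$ stand for $\psi(12\phi_e-l)$ and $1-\psi(12\phi_e-l)$. Copies of a switch are distributed by a binary tree of $\psi$ gates.

\begin{table}[h]
\caption{Values of the Switches.}\label{tab}
\centering
\begin{tabular}{c|ccccccc}
\toprule
Window & 0 & 1 & 2 & 3 & 4--9 & 10 & 11\\
\midrule
$W_e$ & $\uparrow$ & 1 & 1 & $\downarrow$ & 0 & 0 & 0\\
$H_e$ & 0 & $\uparrow$ & 1 & 1 & 1 & 1 & $\downarrow$\\
$V_e$ & 0 & 0 & $\uparrow$ & 1 & 1 & $\downarrow$ & 0\\
\bottomrule
\end{tabular}
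\end{table}

\subsubsection{Counters}
Suppose $0\le K_e<2^n$ and $\phi_e\le\frac{11}{12}$. Let $d_0,\dots,d_{n-1}$ be the bits of $K_e$, least significant first. Modulo one,
\begin{align*}
T/2&\in d_0/2+e/4+[0,\tfrac{11}{24}],\\
T/2^{k+1}&\in d_k/2+d_{k-1}/4+[0,\tfrac38],\qquad k\ge1 .
\end{align*}
These arcs are shorter than $\frac12$. Hence the values of $\zeta_{n-1}$ with $d_0=0$ and with $d_0=1$ lie in two disjoint compact sets. The same is true of the values of $(\zeta_{n-1-k},d_{k-1})$ with $d_k=0$ and with $d_k=1$, and these sets do not depend on $k$ or $n$. We compute $d_0,d_1,\dots$ in turn by fixed smooth $[0,1]$-valued gates that equal $0$ near one set and $1$ near the other.

\subsubsection{Logic}
Call $\ell$ \emph{valid} for register $e$ if
\begin{equation}\label{valid}
\ell\text{ is live}\quad\text{and}\quad \ell\ge 2K_e+e-2^n .
\end{equation}
We pass each register entry through $\psi$, and implement Boolean circuits by the NAND gate $1-\psi(u)\psi(u')$, with trees of $\psi$ gates for fan-out. One circuit computes the \emph{target} $b_e\in\R^m$, the bits of $S$ applied to the node in register $1-e$. Another computes the bit $\chi_e$ that tells whether the node in register $e$ is valid.

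\subsubsection{Limits}
For each register and each of its entries $a$, let $b$ be the matching entry of the target, and let $W,H,V$ be copies of its switches. The constraints are
\begin{subequations}\label{lim}
\begin{align}
(t-\tfrac12)^2-\tfrac9{64}&\le0,\label{limT}\\
(a-\tfrac12)^2-1&\le0,\label{limB}\\
\tfrac14(H-\tfrac12)-(a-\tfrac12)^2&\le0,\label{limH}\\
(a-b)^2-\tfrac1{100}-3(1-W)&\le0,\label{limW}\\
V-\chi_e-\tfrac12&\le0.\label{limV}
\end{align}
\end{subequations}
Each left-hand side $G$ gives a limit gate $\sat(G)$. Here $\sat$ is smooth and nondecreasing, equals $-\frac1{50}$ on $(-\infty,-\frac1{20}]$, and is the identity on $[-\frac1{100},\infty)$.

As the clock turns, \eqref{limW} pushes a register to its target. Then \eqref{limH} locks it and \eqref{limV} requires it to be valid. Only afterwards is the other register released. The second condition in \eqref{valid} makes the end of the range of $t$ infeasible, which removes the trivial stationary points there.

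The gates come from a fixed finite list, the fan-out is bounded, and the number $\Lambda$ of signals is polynomial in the size of $S$. Let $u^0$ be the error-free state with $t=\frac14$ and $a_0=a_1=0$. There $\phi_0=0$ and $\phi_1=\frac12$, each $\zeta_k$ lies in $\{\jj,-1,1\}$, and all switch, counter, and logic signals are $0$ or $1$. Each left-hand side in \eqref{lim} is below $-\frac1{20}$, so each limit gate has value $-\frac1{50}$.

\begin{lemma}\label{lem:prog}
There are absolute constants $\gamma\in(0,10^{-3})$ and $C_0$ with the following property. Every $\gamma$-state satisfies $\|u\|_\infty\le C_0$. For every $\gamma$-state and every $\gamma$-linearization at it, either some register is clean and holds a solution of \textsc{Iter}, or there is an advance with $\|\dot u\|_\infty\le C_0^\Lambda$.
\end{lemma}

\subsection{Realization as a Power Network}\label{sec:net}
Because Lemma~\ref{lem:prog} tolerates a constant error, the gates need only be approximated. We first reduce them to two types.

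An \emph{elementary circuit} has signals $\xi_i$ with bounds $|\xi_i|\le M_i$. Its gates are \emph{linear}, $\xi_o=\sum_i\alpha_i\xi_i$ with one or two distinct inputs, or \emph{square}, $\xi_o=\xi_i^2$. Each signal is read at most twice. One input $\xi_0$ is read only by a gate that copies it. We define $\gamma'$-states and $\gamma'$-linearizations as before, with $|\xi_i|\le M_i+\gamma'$ in place of the limit constraints. A \emph{descent} is a vector $\dot\xi$ that satisfies the linearized gate equations, $\dot\xi_0=-1$, and $\xi_i\dot\xi_i\le0$ whenever $|\xi_i|\ge M_i-\gamma'$.

\begin{lemma}\label{lem:elem}
There is an absolute constant $\gamma'\in(0,\gamma]$ such that the program can be converted in polynomial time into an elementary circuit with the following properties.
\begin{enumerate}
\item It has $\Theta(\Lambda)$ signals, with coefficients and positive bounds from a fixed finite set of rationals. Its signals include $\xi_0=\frac14-t$ and $u_i-u_i^0$ for all other program signals.
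\item Every $\gamma'$-state with a $\gamma'$-linearization induces a $\gamma$-state of the program with a $\gamma$-linearization. Every advance $\dot u$ for the latter extends to a descent with $\|\dot\xi\|_\infty=\OO(\|\dot u\|_\infty)$.
\end{enumerate}
\end{lemma}

Now fix a rational $\delta\in(0,\frac1{10}]$ and an admittance $y_\star=y_R-\jj y_I$ with $|y_\star|=1$ and rational $y_R,y_I>0$. Any positive resistance-to-reactance ratio can be approximated in this way. Put $\kappa=\delta/3$. Let $h$ and $\sigma_0$ be small positive rationals, and put $\eta=h^2$. The network has the following parts.

\subsubsection{Signal and reference buses}
Each signal $i$ has a signal bus $i$ and a reference bus $r(i)$, joined by a line with admittance $y_\star$ and limit $\eta M_i$. The value of the signal is
\begin{equation}\label{read}
\xi_i(x)=\eta^{-1}\arg\big(v_i/v_{r(i)}\big).
\end{equation}
If gate $o$ reads signal $i$, then $r(i)$ and $r(o)$ are joined by a line with admittance $y_\star$ and limit $\sigma_0$.

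\subsubsection{Sensor buses}
Each gate $o$ has a sensor bus. It is joined to bus $o$, to the signal buses that the gate reads, and to $r(o)$. The line to bus $i$ has admittance $w_iy_\star$, where
\begin{align*}
&\text{linear gate:} && w_i=h+\jj h^2\alpha_i, && w_o=h-\jj h^2,\\
&\text{square gate:} && w_i=\tfrac12, && w_o=h-\jj h^2/8,
\end{align*}
and $w_{r(o)}$ makes the weights sum to one.

\subsubsection{Ballast buses}
Each signal or reference bus $i\ne0$ is joined to its own leaf $i'$ by a line with admittance $y_\star$. The leaf has the fixed injection $-s^d_{i'}=y_R\kappa^2$. Reactive circulation on this line will burn whatever real power bus $i$ does not need.

\subsubsection{Remaining data}
Signal bus $0$ has load $1$, real limits $[0,2]$, and cost $p_0^g$. All other real limits, costs, and loads are zero, as are all shunts. Reactive limits are $[0,0]$ at sensors and $[-1,1]$ elsewhere. Voltage limits are $1\pm2\kappa$ at ballast buses and $1\pm\sigma_0$ elsewhere. Sensor and ballast lines have limit $1$.

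No bus has degree above seven. Setting $v_{i'}=1-\jj\kappa/y_\star$ at ballast buses and $v=1$ elsewhere gives a rational feasible point.

\begin{lemma}\label{lem:net}
One can choose $h,\sigma_0,\sigma,c_1>0$, depending only on $\delta$ and $y_\star$, so that every $\sigma$-perturbation of this network has the following properties.
\begin{enumerate}
\item It has a feasible point $x^0$ with $\xi(x^0)=0$. For rational data, $x^0$ can be computed to any number of bits in polynomial time.
\item If $x$ is $\sigma$-feasible, then $\xi(x)$ is a $\gamma'$-state, all $|v_i|$ are within $\delta$ of one, and all angle differences across lines are at most $\delta$. Moving the voltages a distance $\sigma$ changes $\xi(x)$ by at most $\gamma'$.
\item For every such $x$ and all points $x^{(i)}$ within distance $\sigma$ of it, there is a $\gamma'$-linearization at $\xi(x)$ such that every descent $\dot\xi$ and every $\sigma$-admissible $\mu$ satisfy
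\[
\Big\|\sum_i\nabla\mathcal L_i(x^{(i)})\Big\|\ge \frac{c_1}{\sqrt N\,\|\dot\xi\|_\infty}.
\]
\end{enumerate}
\end{lemma}

\section{Complexity and Related Issues}\label{sec:main}
In this section $\delta$ and $y_\star$ are fixed, and constants depend only on them.

\subsection{Hardness and Completeness}
\begin{theorem}[Hardness under Perturbation]\label{thm:hard}
There are constants $\sigma,C>0$ and a polynomial-time algorithm that maps an instance $S$ of \textsc{Iter} to an instance of \eqref{opf} and a rational feasible point of it, such that the following claims hold.
\begin{enumerate}
\item The maximum degree is at most seven, and the data belong to a fixed finite set. Only one bus has adjustable real generation. Every line admittance has argument within $\delta$ of $\arg y_\star$.
\item Every $\sigma$-perturbation has a feasible point that, for rational data, can be computed to any number of bits in polynomial time. At all its feasible points, voltage magnitudes are within $\delta$ of one and angle differences across lines are at most $\delta$.
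\item Let $x$ be within distance $\sigma$ of a $(\sigma,2^{-CN})$-stationary point of some $\sigma$-perturbation. Then a solution of $S$ can be computed from $x$ in polynomial time, without knowledge of the perturbation.
\end{enumerate}
\end{theorem}

\begin{theorem}[Completeness]\label{thm:pls}
The following problem is PLS-complete. The input is a rational instance of \eqref{opf}, a rational $\epsilon\in(0,1]$ in binary, and a rational point whose vector of constraint violations has norm at most $\epsilon/2$. The output is an $\epsilon$-stationary point with its multipliers. The problem remains PLS-hard when the given point is exactly feasible.
\end{theorem}

Theorem~\ref{thm:hard} also covers the distributed notion of \cite{sunsun}. There the buses are partitioned into regions, and each region keeps copies of neighboring voltages. The regional variables $\tilde x$ lie in a set $\mathcal X$ defined by the regional constraints, and $A\tilde x+B\bar x=0$ ties the copies to global boundary voltages $\bar x$. We take the auxiliary bounds on copies and on $\bar x$ loose enough to be inactive near consensus. Definition~1 of \cite{sunsun} then asks for $\tilde x\in\mathcal X$, a limiting normal $\vartheta\in N_{\mathcal X}(\tilde x)$, and $\bar x,\nu$ such that
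\begin{equation}\label{ss}
\|\nabla c(\tilde x)+\vartheta+A^\top\nu\|,\ \ \|B^\top\nu\|,\ \ \|A\tilde x+B\bar x\|\ \le\ \epsilon .
\end{equation}

\begin{corollary}\label{cor:dist}
There is a constant $C'$ such that, for every partition of every $\sigma$-perturbation in Theorem~\ref{thm:hard}, any point satisfying \eqref{ss} with $\epsilon\le2^{-C'N}$ yields a solution of $S$.
\end{corollary}

Several consequences and limitations deserve comment.
\begin{enumerate}
\item Consider any efficiently samplable distribution of $\sigma$-perturbations, such as independent uniform noise on loads, admittances, and costs. Suppose that, from a feasible start, an algorithm finds an $\epsilon$-stationary point with inverse-polynomial probability in time polynomial in the input size and $\log(1/\epsilon)$. Solutions of \textsc{Iter} can be checked, so repetition would solve all of PLS in randomized polynomial time.
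\item The regional oracle in Assumption~1(b) of \cite{sunsun} is itself PLS-hard for regions of unrestricted size. With a single region, one call returns a point satisfying \eqref{ss} with $\epsilon=0$.
\item Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, stationary points of AC OPF are strictly harder to find than KKT points of box-constrained quadratic programs \cite{fghsqp}.
\item The small residual in Theorem~\ref{thm:hard} is needed. For bounded data, the proof of Theorem~\ref{thm:pls} gives an algorithm polynomial in $N$ and $1/\epsilon$. A moderately small residual is therefore easy to obtain, whereas a point \emph{near} a KKT point or local minimizer is not.
\item The hard networks are meshed and have narrow voltage bands, and we have not tried to make $\sigma$ large. The theorem does not suggest that typical grids are hard. It shows that sparsity, small angles, and noisy data together cannot explain why they are easy.
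\end{enumerate}

\subsection{Iteration Complexity}
The clock alone gives a lower bound that needs no complexity assumption. We recall the setting of \cite[Theorem~2]{sunsun}. Each inner loop runs ADMM with an outer multiplier $\lambda$, a penalty $\beta\ge\beta^0$, and $\rho=2\beta$. Its initial augmented Lagrangian is at most $\overline L$. Further, $\|\lambda\|\le M$ and $\underline L=\min_{\mathcal X}c-M^2/\beta^0$.

\begin{theorem}[Iteration Lower Bound]\label{thm:iter}
There are constants $c_2,C_2>0$ and instances with arbitrarily large $N$ that satisfy claims 1) and 2) of Theorem~\ref{thm:hard}, such that the following holds for every $\sigma$-perturbation. Let $x^0$ be its feasible point from Lemma~\ref{lem:net}. Let $\mathcal Z$ be the set of points within distance $\sigma$ of a $(\sigma,2^{-CN})$-stationary point.
\begin{enumerate}
\item Any sequence of $\sigma$-feasible points that starts at $x^0$, and moves the voltages a distance at most $\sigma$ per step, needs at least $2^{c_2N}$ steps to reach $\mathcal Z$.
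\item Run the two-level ADMM from $x^0$, with one bus per region and $\beta^0\ge C_2(\overline L-\underline L)$. Start each later inner loop at $x^0$ or at the last primal iterate. Then at least $2^{c_2N}$ inner iterations are needed to reach $\mathcal Z$, even if all regional subproblems are solved globally.
\end{enumerate}
\end{theorem}

This is consistent with the $\OO(1/\epsilon^4)$ bound of \cite{sunsun}, which controls residuals and not the distance to a stationary point.

\section{Conclusion}\label{sec:end}
We have determined the complexity of the task that local AC OPF solvers are designed for. From a feasible start, finding a stationary point to high accuracy is PLS-complete, and the hardness persists in a constant neighborhood of the data. Any efficient high-accuracy guarantee must therefore use further structure of real grids. It remains open whether radial or planar topology provides such structure.

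\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma \ref{lem:prog}}
\begin{proof}
All implied constants are absolute, and $\gamma$ is sufficiently small. In a $\gamma$-state, each left-hand side $G$ in \eqref{lim} satisfies $G\le2\gamma$. At a tight gate, $|G|\le2\gamma$ and $\|J_o-\nabla G\|_1\le\gamma$. So $t\in[\frac18,\frac78]$ and all register entries lie in $[-\frac12,\frac32]$, up to $\OO(\gamma)$. By induction $|\zeta_k|=1+\OO(\gamma)$. Switch, counter, and logic signals lie in $[-\gamma,1+\gamma]$. Thus $\|u\|_\infty$ is bounded. We set $\dot t=1$, and it remains to choose the rates of the registers.

\emph{Step 1: the clock.} Choose successively reals $\tau_k$ with $\zeta_k=|\zeta_k|e^{2\pi\jj\tau_k}$ and
\begin{equation}\label{lift}
\tau_0=t+\OO(\gamma),\qquad \tau_{k+1}=2\tau_k+\OO(\gamma).
\end{equation}
Define the clock reading as $T=\tau_n$, and define $K_e$, $\phi_e$, and the windows by \eqref{phase}. Read backwards, \eqref{lift} halves the error at each step. Hence, uniformly in $k$,
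\begin{equation}\label{shadow}
\tau_k=2^{k-n}T+\OO(\gamma),\qquad t=2^{-n}T+\OO(\gamma).
\end{equation}
Since $n\ge3$, it follows that $0\le K_e<2^n$.

Write $\dot\zeta_k=\zeta_k(\varrho_k+2\pi\jj\omega_k)$ with real $\varrho_k,\omega_k$. Then $\varrho_0=\OO(\gamma)$, $\omega_0=1+\OO(\gamma)$, and
\[
\varrho_{k+1}+2\pi\jj\omega_{k+1}=4\pi\jj\omega_k+\OO(\gamma)(|\varrho_k|+|\omega_k|).
\]
By induction $|\varrho_k|\le\omega_k$ for all $k$, and the $\omega_k$ are positive and increasing. Put $\omega=\omega_n$. All clock signals have rate $\OO(\omega)$.

\emph{Step 2: switches and logic.} If $\nabla F_o=0$ at the inputs of a gate, then $|\dot u_o|\le\gamma\|\dot u_{\mathrm{in}}\|_\infty$. This applies to $\psi$ and NAND gates whose inputs avoid $(\frac14,\frac34)$. By \eqref{shadow} and induction on $k$, it also applies to the counter gates of a register outside window 11, and these return the bits of $K_e$ up to $\gamma$. We obtain two facts.
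\begin{itemize}
\item[(P1)] In a window where a switch is constant, all its copies are within $\gamma$ of that constant and have rate $\OO(\gamma\omega)$.
\item[(P2)] If register $e$ is clean and not in window 11, then $b_{1-e}$ and $\chi_e$ are within $\gamma$ of their correct Boolean values. If also $\|\dot a_e\|_\infty=\OO(\omega)$, their rates are $\OO(\gamma\omega)$.
\end{itemize}
We need one more.
\begin{itemize}
\item[(P3)] In a window where a switch is marked $\downarrow$, every copy with value in $[\frac15,\frac45]$ has rate at most $-\omega$.
\end{itemize}
Indeed, if a $\psi$ gate has output in $[\frac15,\frac45]$, then the exact value of $\psi$ is in $[\frac1{10},\frac9{10}]$. So its input is in $[\frac14,\frac34]$ and $J_o\ge2-\gamma\ge1$. Repeating this up the tree, we find that the root has value in $[\frac15,\frac45]$. Its rate is then at most $-24\omega+\OO(\gamma\omega)\le-\omega$, which proves (P3).

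Two further observations are used repeatedly. If $W$, $H$, or $V$ is $0$ in Table~\ref{tab}, then \eqref{limW}, \eqref{limH}, or \eqref{limV}, respectively, is not tight. Also, \eqref{limB} and \eqref{limH} are never both tight for the same entry.

\emph{Step 3: a register in windows 4--10.} Here \eqref{limW} is not tight. By \eqref{limH}, each entry has $(a-\frac12)^2\ge\frac18-\OO(\gamma)$. So $|a-\frac12|\ge0.35$, and the register is clean.

We apply the \emph{holding rule}: if \eqref{limB} or \eqref{limH} is tight, choose $\dot a$ to make the rate of that gate zero, and otherwise put $\dot a=0$. The coefficient of $\dot a$ in that gate has modulus at least $\frac12$, so $\dot a=\OO(\gamma\omega)$ by (P1). Both parts of (P2) apply.

In windows 4--9, $V$ is within $\gamma$ of $1$. Then \eqref{limV} and (P2) force $\chi_e$ to be within $\gamma$ of $1$. So the register holds a valid node, and \eqref{limV} is not tight. In window 10, \eqref{limV} can be tight only if $|\chi_e|\le\gamma$ and $V=\frac12+\OO(\gamma)$. By (P2) and (P3), its rate is then at most $-(1-\gamma)\omega+\OO(\gamma\omega)<0$.

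\emph{Step 4: a register in window 11.} Only \eqref{limB} or \eqref{limH} can be tight. If \eqref{limH} is tight, then
\[
(a-\tfrac12)^2=\tfrac14(H-\tfrac12)+\OO(\gamma).
\]
If moreover $H>\frac45$, then $|a-\frac12|\ge\frac14$, and we choose $\dot a$ to make the rate of this gate zero. In all other cases put $\dot a=0$. Then \eqref{limB} has rate zero. A tight \eqref{limH} has $\frac12-\OO(\gamma)\le H\le\frac45$, so its rate is negative by (P3).

\emph{Step 5: register $e$ in windows 0--3.} The other register is in windows 6--9. By Step 3 it holds a valid node $\ell$, and $b_e$ is within $\gamma$ of the bits of $S(\ell)$ and has rate $\OO(\gamma\omega)$. If $S(\ell)$ is not live, then $\ell$ is a solution and we are done. So assume that it is live. In these windows $2K_{1-e}+(1-e)=2K_e+e-1$. Since $S(\ell)\ge\ell+1$, the node $S(\ell)$ is valid for register $e$.

We first check that \eqref{limV} is not tight. In windows 0 and 1 the switch $V$ is off. In windows 1 and 2, \eqref{limW} gives $|a-b|\le0.1+\OO(\gamma)$ for every entry, so
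\begin{equation}\label{near}
0.39\le|a-\tfrac12|\le0.61 .
\end{equation}
Thus in window 2 the register is clean and holds $S(\ell)$, and $\chi_e$ is within $\gamma$ of $1$. In window 3 both $H$ and $V$ are on, and we argue as in Step 3.

Now fix an entry $a$. Suppose first that the window is 0, 1, or 2, or that it is 3 and $a,b$ lie on the same side of $\frac12$. We claim that in each tight gate among \eqref{limB}--\eqref{limW}, the coefficient of $\dot a$ has the sign of $a-b$ and modulus at least $0.1$.
\begin{itemize}
\item If \eqref{limW} is tight, then $|a-b|\ge0.1-\OO(\gamma)$, and $\partial G/\partial a=2(a-b)$.
\item If \eqref{limB} is tight, then $a$ is near $-\frac12$ or $\frac32$, and $\partial G/\partial a$ is near $-2$ or $2$, respectively.
\item The gate \eqref{limH} is not tight in window 0, where $H$ is off, nor in windows 1 and 2, by \eqref{near} and $0.39^2>\frac18$. If it is tight in window 3, then $|a-\frac12|=8^{-1/2}+\OO(\gamma)$. So $a$ lies between $\frac12$ and $b$, and $\partial G/\partial a=-2(a-\frac12)$ has the sign of $a-b$.
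\end{itemize}
This proves the claim. The other coefficients have modulus at most $4$. So all tight gates get nonpositive rates from
\[
\dot a=-40\,\mathrm{sign}(a-b)\,\big(|\dot b|+|\dot W|+|\dot H|\big).
\]

It remains to treat window 3 with $a,b$ on opposite sides of $\frac12$. We use the holding rule, which handles \eqref{limB} and \eqref{limH} with $\dot a=\OO(\gamma\omega)$. Here $0.85-\gamma\le|a-b|\le1.5+\OO(\gamma)$. So a tight \eqref{limW} forces $W\in[0.25,0.77]$. By (P3) its rate is at most $-(3-\gamma)\omega+\OO(\gamma\omega)<0$.

\emph{Step 6: the range of $t$.} One register is always in windows 4--9 and so holds a valid node. By \eqref{phase} and \eqref{valid}, $T\le2^{n-1}+2^{m-1}+\frac12<\frac34\,2^n$. By \eqref{shadow}, the gate \eqref{limT} can be tight only near $t=\frac18$, where its rate is negative.

We have constructed an advance. Each rate was determined once, and is at most a constant times the largest rate determined before it. Hence $\|\dot u\|_\infty\le C_0^\Lambda$ for a suitable $C_0$.
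\end{proof}

\subsection{Proof of Lemma \ref{lem:elem}}
\begin{proof}
Take $C_0$ to be an integer, and pass to the shifted signals in the statement. Give each limit gate the bound $\frac1{50}$ and each other program signal the bound $2C_0+1$. The entries of $u^0$ lie in a fixed finite set. So the shifted gate functions form a fixed finite list, and each vanishes at the origin.

Polynomials are dense in $C^1$ on a cube. On the cube of radius $2C_0+2$, we can therefore approximate each shifted gate by a rational polynomial without constant term, with error at most $\gamma/2$ in value and in the $\ell_1$ norm of the gradient. Since $4\xi\xi'=(\xi+\xi')^2-(\xi-\xi')^2$, each polynomial is computed by a fixed block of linear and square gates. Trees of copy gates of bounded size give the required fan-out. When estimating errors, we count the copies that feed a block as part of it.

All blocks have bounded size. So there is an integer $M'$ such that their internal signals have modulus at most $M'-1$ whenever the block inputs lie in the cube and all gate errors are at most one. Give these signals the bound $M'$. This proves claim 1).

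In a $\gamma'$-state all block inputs lie in the cube. The output of a block is within $\OO(\gamma')$ of its polynomial. Composing the linearized gates of the block gives a vector $J_o$ within $\OO(\gamma')$ of the gradient of the polynomial. For small $\gamma'$ we thus obtain a $\gamma$-state and a $\gamma$-linearization. An advance extends through the blocks, with $\dot\xi_0=-1$ and a bounded increase in norm.

Finally, suppose $|\xi_i|\ge M_i-\gamma'$. Since $\|u\|_\infty,\|u^0\|_\infty\le C_0$, and by the choice of $M'$, signal $i$ is a limit gate. As $\sat\ge-\frac1{50}$, we have $\xi_i=u_i+\frac1{50}\ge-\gamma$. Hence $\xi_i>0$, the gate is tight, and $\dot\xi_i\le0$. So the extension is a descent.
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}
\begin{proof}
We choose $h$, then $\sigma_0$, then $\sigma$. Until $h$ is fixed, implied constants do not depend on it. They never depend on the circuit. We consider directions with
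\begin{equation}\label{dir}
\dot v_{r(i)}=0,\qquad \dot v_i=\jj\eta\,\dot\xi_i\,v_i^{(i)}\quad\text{for every signal }i,
\end{equation}
with $\dot p^g=0$ except at bus $0$, and with $\dot q^g=0$ at sensors. The constraints of bus $i$ are always linearized at $x^{(i)}$.

\emph{Step 1: the ideal case $\sigma_0=\sigma=0$.} Here $x^{(i)}=x$. All signal, reference, and sensor voltages have modulus one, adjacent reference buses have equal voltages, and $v_i=v_{r(i)}e^{\jj\eta\xi_i}$. We verify five assertions for small $h$.

(a) At both ends of line $(i,r(i))$, the squared flow is $2-2\cos\eta\xi_i$. So $|\xi_i|\le M_i+\OO(\eta^2)<M_i+\gamma'$. If the limit is active, then $|\xi_i|>M_i-\gamma'$, and the rate of the squared flow is $\dot\xi_i$ times a nonzero number with the sign of $\xi_i$.

(b) Let $k$ be the sensor of gate $o$, whose function is $F_o$. Power balance at $k$ says that $v_k$ is the $w$-weighted sum of the neighboring voltages. Hence $v_k=v_{r(o)}(1+D)$, where
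\[
D=\textstyle\sum_i w_i(e^{\jj\eta\xi_i}-1)
\]
and $i$ runs over $o$ and its inputs. The condition $|v_k|=1$ becomes $E_h(\xi)=0$, where
\begin{align*}
\eta^2E_h&=1-|1+D|^2\\
&=2\sum_i\big[\re w_i\,(1-\cos\eta\xi_i)+\im w_i\sin\eta\xi_i\big]-|D|^2 .
\end{align*}
Recall that $\eta=h^2$. As $h\to0$, the function $E_h$ converges in $C^1$ on bounded sets. For a linear gate the limit is $2(\sum_i\alpha_i\xi_i-\xi_o)$. For a square gate it is $\frac12\xi_i^2-\frac14\xi_o-\frac14\xi_i^2=\frac14(\xi_i^2-\xi_o)$. By (a) the signals are bounded, so $|\xi_o-F_o(\xi_{\mathrm{in}})|<\gamma'$.

Linearize the two balance equations and $|v_k|^2$ at $k$. The resulting three equations say that $\dot v_k$ is the $w$-weighted sum of the neighboring rates and that $\langle\nabla E_h,\dot\xi\rangle=0$. This is a nonsingular system for $(\dot v_k,\dot\xi_o)$ given $\dot\xi_{\mathrm{in}}$. Its solution has $\dot\xi_o=\langle J_o,\dot\xi_{\mathrm{in}}\rangle$ with $\|J_o-\nabla F_o\|_1<\gamma'$.

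(c) By (a) and (b), the voltage difference and flow are $\OO(\eta)$ on every line other than a ballast line. For a ballast line put $\iota=y_\star(v_i-v_{i'})/v_i$. Then $s_{ii'}=\iota^*$ and $\re(s_{ii'}+s_{i'i})=y_R|\iota|^2$. Real power balance at $i$ and $i'$ gives
\[
\re\iota=\OO(\eta),\qquad y_R|\iota|^2-\re\iota=y_R\kappa^2 .
\]
So $\iota=\pm\jj\kappa+\OO(\eta)$. The Jacobian determinant of the two left-hand sides with respect to $\iota$ is $2y_R\im\iota\ne0$. Thus the two linearized real balances form a nonsingular system for $\dot v_{i'}$, given the other voltage rates.

(d) Consequently the following limits hold strictly: the limits on sensor and ballast lines, the ballast voltage limits, the reactive limits $\pm1$, and the real limits at bus $0$. The bounds by $\delta$ in claim 2) also hold strictly.

(e) Bus $0$ has two lines. If $\dot\xi_0=-1$, the real flow to $r(0)$ has rate $-\eta y_I+\OO(\eta^2)$. The other line leads to the sensor of a copy gate. It has admittance $\OO(h)$, and by (b) its end voltages have rate $\OO(\eta)$. So linearized balance gives $\dot p_0^g<-\eta y_I/2$.

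We fix $h$ so that (a)--(e) hold and all $|\arg w_i|<\delta$.

\emph{Step 2: small positive $\sigma\le\sigma_0$.} Each of (a)--(e) concerns a neighborhood of bounded radius and was derived from the constraints in that neighborhood. Its conclusions are strict inequalities and the nonsingularity of a square linear system. There are finitely many types of neighborhoods, because degrees are bounded and the data other than $\sigma_0$ come from a finite set.

We claim that, for small $\sigma_0$, these conclusions hold for every $\sigma$-perturbation, every $\sigma$-feasible $x$, and all $x^{(i)}$, with ``active'' replaced by ``$\sigma$-active.'' In (d) this means that the listed limits are not $\sigma$-active. If the claim were false, one conclusion would fail on one type of neighborhood along a sequence with $\sigma_0\to0$. The local variables are bounded, so a subsequence converges, together with the points $x^{(i)}$, to a local configuration of the ideal case. A limit that is $\sigma$-active along the subsequence is active there. Step 1 and continuity give a contradiction.

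Fix such a $\sigma_0$. Claim 2) follows, where the last statement uses \eqref{read} and $\sigma\ll\eta\gamma'$.

\emph{Step 3: the residual.} The vectors $J_o$ from (b) form a $\gamma'$-linearization. Given a descent, define $\dot x$ by \eqref{dir}, then by (b) at the sensors and (c) at the ballast buses. The remaining balance equations determine $\dot p_0^g$ and the remaining $\dot q^g$. By the compactness in Step 2, these linear systems have uniformly bounded inverses. So $\|\dot x\|=\OO(\sqrt N\|\dot\xi\|_\infty)$.

All linearized balance equations hold. The following limits have rate zero: the voltage limits at signal, reference, and sensor buses, the limits on lines between reference buses, the real limits away from bus $0$, and the reactive limits at sensors. A $\sigma$-active limit on a line $(i,r(i))$ has nonpositive rate, by (a) and the definition of a descent. By (d), no other limit is $\sigma$-active. For small $\sigma$ the perturbed marginal cost at bus $0$ is at least $\frac12$. So (e) gives, for every $\sigma$-admissible $\mu$,
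\[
\Big\langle\sum_i\nabla\mathcal L_i(x^{(i)}),\dot x\Big\rangle\le-\eta y_I/4 .
\]
Claim 3) follows from the Cauchy--Schwarz inequality.

\emph{Step 4: feasibility.} Set $v=1$ at all signal and reference buses. Set $p_i^g$ for $i\ne0$, and $q^g$ at sensors, to their lower limits, which are $\OO(\sigma)$. At each sensor $k$, solve the balance equations for $v_k$. Then, for each ballast line, solve the two real balances for $v_{i'}$. These are separate systems in two real unknowns. For nominal data they have the nonsingular solutions $v_k=1$ and $\iota=\jj\kappa$. For small $\sigma$ they therefore have solutions within $\OO(\sigma)$ of these, and Newton's method converges to them quadratically. The remaining balance equations determine the other generation values. If $\sigma$ is small enough relative to $\sigma_0$ and $\eta$, all limits hold. This proves claim 1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
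\begin{proof}
Apply the constructions of Section~\ref{sec:con}, so that $N=\Theta(\Lambda)$. Claims 1) and 2) follow from Section~\ref{sec:net} and Lemma~\ref{lem:net}.

Let $\hat x$ be $(\sigma,\epsilon)$-stationary for a $\sigma$-perturbation. Lemmas~\ref{lem:net} and~\ref{lem:elem} give a $\gamma$-state and a $\gamma$-linearization of the program. If Lemma~\ref{lem:prog} supplies an advance, we obtain a descent of norm $\OO(C_0^\Lambda)$. Then Lemma~\ref{lem:net} gives $\epsilon>2^{-CN}$ for a suitable constant $C$. So for $\epsilon=2^{-CN}$, some register is clean and holds a solution.

Replacing $\hat x$ by a point within distance $\sigma$ changes each register entry by at most $\gamma'$, so the rounded bits are unchanged. We evaluate \eqref{read} to constant accuracy, round both registers, and test the two nodes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pls}}
\begin{proof}
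Hardness follows from Theorem~\ref{thm:hard} with a rational $\epsilon\le\min\{\sigma,2^{-CN}\}$ of polynomial length.

For membership, let $x^0$ be the given point. Let $P(x)$ be the sum of $g_j(x)^2$ over equalities and $\max\{g_j(x),0\}^2$ over inequalities. The limits give an $R$ such that $P(x)\le1$ implies $\|x\|\le R$. Let $\Gamma\ge1$ bound $|c|$ on the ball $\mathcal B$ of radius $R+1$, and put
\[
\Phi=c+\beta P,\qquad\beta=4\Gamma/\epsilon^2 .
\]
Let $L\ge1$ bound the norm and the Lipschitz constant of $\nabla\Phi$ on $\mathcal B$. All these numbers can be computed in polynomial time.

Take a rational grid through $x^0$ such that rounding to it moves a point by at most $\epsilon/(8L)$ in norm. The candidates are the grid points $x\in\mathcal B$ with $\Phi(x)\le\Phi(x^0)$. The potential is $\Phi$, whose values on the grid have a common denominator of polynomial length. Every candidate satisfies $P(x)\le\epsilon^2/4+2\Gamma/\beta<\epsilon^2$, and hence $\|x\|\le R$.

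The neighbor $x^+$ of $x$ is the rounding of $x-\nabla\Phi(x)/(2L)$, which lies in $\mathcal B$. If $G=\|\nabla\Phi(x)\|>\epsilon$, then
\[
\Phi(x^+)-\Phi(x)\le-\frac{G^2}{2L}+\frac{G^2}{8L}+\frac L2\Big(\frac{5G}{8L}\Big)^2<-\frac{\epsilon^2}{6L}.
\]
So a candidate with no better neighbor has $\|\nabla\Phi(x)\|\le\epsilon$. It is $\epsilon$-stationary, with $\mu_j=2\beta g_j(x)$ for equalities and $\mu_j=2\beta\max\{g_j(x),0\}$ for inequalities. Thus the problem is in PLS. Following neighbors from $x^0$ takes $\OO(L\Gamma/\epsilon^2)$ steps, which is polynomial in $N$ and $1/\epsilon$ for bounded data.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dist}}
\begin{proof}
A regular normal to a set is the gradient of a $C^1$ function that attains a local maximum over the set at that point \cite[Theorem~6.11]{rw}. A limiting normal is a limit of regular normals at nearby points, whose active constraints are also active at the limit. By the fact from \cite{ahm} quoted in Section~\ref{sec:bg}, there are therefore a point $\tilde x'$ within distance $\epsilon$ of $\tilde x$ and multipliers $\mu$, $0$-admissible at $\tilde x$, such that
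\[
\Big\|\nabla c(\tilde x')+\sum_j\mu_j\nabla g_j(\tilde x')+A^\top\nu\Big\|\le2\epsilon .
\]
Here each $g_j$ is written in the variables of its region.

Let $E$ be the linear map that copies the variables of \eqref{opf} to the regions. Each voltage has at most eight copies, so $\|E\|\le\sqrt8$. For any direction $d$ we have $AEd=-B\bar d$, where $\bar d$ is the boundary part of $d$. So $\|E^\top A^\top\nu\|\le\epsilon$. Multiplying the display by $E^\top$ gives \eqref{resid} with right-hand side $7\epsilon$, where bus $i$ evaluates its gradients at its region's part of $\tilde x'$.

Let $x$ collect each bus's own variables from $\tilde x$. All copies are within $2\epsilon$ of these values. Degrees and data are bounded, so each constraint value changes by $\OO(\epsilon)$ when the copies are replaced by $x$. For large $C'$, the point $x$ is thus $(\sigma,2^{-CN})$-stationary, and Theorem~\ref{thm:hard} applies.
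\end{proof}

\subsection{Proof of Theorem \ref{thm:iter}}
\begin{proof}
Use the program consisting only of $t$, the clock \eqref{clock}, and the limit \eqref{limT}. Lemmas~\ref{lem:elem} and~\ref{lem:net} apply with the same proofs and give a network with $N=\Theta(n)$.

1) In a $\gamma$-state with $t\le\frac34$, propagating $\dot t=1$ gives an advance of norm at most $C_0^\Lambda$. As in the proof of Theorem~\ref{thm:hard}, every $(\sigma,2^{-CN})$-stationary point therefore has $t>\frac34$. So $t>\frac34-\gamma$ on $\mathcal Z$, while $t=\frac14$ at $x^0$. By \eqref{shadow}, the clock reading must increase by at least $2^n/3$.

Consider two consecutive points, with lifts $\tau_k$ and $\tau_k'$ as in \eqref{lift}. Their signals differ by at most $\gamma$, so each $\tau_k-\tau_k'$ is within $\OO(\gamma)$ of an integer, uniformly in $k$. For $k=0$ this integer is zero. If it is zero for $k$, then \eqref{lift} gives $|\tau_{k+1}-\tau_{k+1}'|<\frac12$, so it is zero for $k+1$. Thus one step changes the reading by less than one, and at least $2^n/3$ steps are needed.

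2) Let $r=A\tilde x+B\bar x$, and let $z$ and $\nu$ be the slack and multiplier of an inner loop. With $\rho=2\beta$, its augmented Lagrangian is
\[
L_\rho=c(\tilde x)+\langle\lambda,z\rangle+\tfrac\beta2\|z\|^2+\langle\nu,r+z\rangle+\beta\|r+z\|^2 .
\]
One iteration updates $\tilde x\in\mathcal X$ without increasing $L_\rho$, minimizes over $\bar x$ in a convex set, minimizes over $z$, and adds $2\beta(r+z)$ to $\nu$. The identity $\lambda+\beta z+\nu=0$ holds initially and after each iteration. Hence
\begin{align*}
L_\rho&=c(\tilde x)-\langle\lambda,r\rangle+\tfrac\beta2\|r\|^2+\tfrac\beta2\|r+z\|^2\\
&\ge\underline L+\tfrac\beta4\|r\|^2 .
\end{align*}
Let $\Delta$ denote the change in one iteration. The two minimizations lower $L_\rho$ by at least $\beta\|B\Delta\bar x\|^2+\frac32\beta\|\Delta z\|^2$, and the multiplier update raises it by $\frac12\beta\|\Delta z\|^2$. Therefore, at every iteration,
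\[
\|r\|^2\le\frac{4(\overline L-\underline L)}{\beta^0}\le\frac4{C_2},\qquad
\|B\Delta\bar x\|^2\le\frac1{C_2}.
\]
With one bus per region, every bus is a boundary bus. So for large $C_2$, the points formed by the buses' own variables are $\sigma$-feasible, and each iteration moves their voltages a distance at most $\sigma$. Apply claim 1) to the iterates since the last restart at $x^0$.
\end{proof}

\end{document}
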